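# How much memory does a non-signalling memory attack need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy amplification against a non-signalling adversary works for memoryless devices, and is severely limited for devices that may remember their whole past. We locate the transition. We let consecutive rounds of Alice's device communicate through a fixed finite classical channel $M$, while sharing arbitrary non-signalling correlations. Alice hashes the outputs of $n$ independent copies of a system which has no zero probabilities and gives her a partially secret bit. We prove that, with public inputs and composable security, what she can achieve is governed by the fractional packing number $\alpha^*(M)$. If $\alpha^*<2$, she can extract a key of linear length with exponentially small error. If $\alpha^*\ge2$, as for one noiseless bit of memory, every $m$-bit key has error $\Omega(\sqrt{m/n})$. If $\alpha^*>2$, as for one noiseless trit, every key has constant error. When the memories of both parties are below the threshold, we also obtain noise-tolerant key distribution at a positive rate with one device per party.

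## 1 Introduction

### Key distribution with reused devices

Barrett, Hardy and Kent [2] showed that a Bell violation can certify a secret key even if the adversary, Eve, is restricted only by the non-signalling principle. Masanes [3] and Hänggi, Renner and Wolf [4] gave protocols with a positive rate and a constant tolerance to noise. Their proofs forbid signalling between the rounds that produce the raw key, so they do not cover a reused device with memory.

Reuse is known to be possible at a price. The two-device protocol of Barrett, Colbeck and Kent [5] is inefficient and does not tolerate constant noise. Other proofs restrict Eve, either to quantum theory [6] or to having no long-term non-classical memory [7].

### Privacy amplification

The obstacle already appears in privacy amplification (PA), where Alice hashes $n$ partially secret bits into a shorter and more secret key. PA is impossible if signalling inside the devices is unrestricted [8]. Arnon-Friedman and Ta-Shma [1] allowed signalling only from past rounds to future ones. They showed that Eve can still bias every hash function by $\Omega(1/n)$, which rules out super-polynomial PA. Salwey and Wolf [9] introduced a wider class of attacks, which bias majority by a constant.

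In these attacks the behaviour of a round may depend on all earlier outputs, and the memory needed for this is free. In this paper we ask how much memory Eve really needs. We place a classical channel $M$ between each round and the next, so that the memory can be small, noisy, or both. For which $M$ is PA possible?

One might expect that a few bits of memory are useless against a complicated function of $n$ outputs. This is false. The answer depends on the fractional packing number $\alpha^*(M)$ of zero-error information theory. For independent copies of any system with no zero probabilities and a partially secret output bit, and with public inputs, we prove the following (Theorem 10).

| Memory | Example | Best composable error of an $m$-bit key |
|---|---|---|
| $\alpha^*<2$ | any register erased with constant probability in each round | at most $2^{m-\Omega(n)}$ |
| $\alpha^*=2$ | a noiseless bit | $\Omega(\sqrt{m/n})$ |
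| $\alpha^*>2$ | a noiseless trit | $\Omega(1)$ |

Thus super-polynomial PA and PA at a positive rate are each possible exactly when $\alpha^*(M)<2$. The threshold does not depend on the Bell inequality or on the size of the violation. Nor does it depend on Bob's device, which is memoryless in our attacks and may have arbitrary internal signalling in our security proof. The attacks are time-ordered non-signalling, so one bit of memory already beats the bound of [1], and one trit makes it constant.

The positive result extends to key distribution (Theorem 11). If both memories are below the threshold, a Bell test replaces the assumption of independent copies. We obtain a positive key rate with two devices, tolerating 5% white noise.

We are not aware of earlier work on this model. Sengupta and Wooltorton [10] study a noisy channel from Alice to Bob within one round, which is a different relaxation.

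Our proofs build on several known ideas. The pivotal index is from [1], and the separation of a random set of noise rounds is from [9]. To carry an attack through the memory we chain together the non-signalling codes of Cubitt, Leung, Matthews and Winter [11] and of Matthews [12], in the spirit of van Dam's one-bit protocols [13]. The security proofs start from the Bell-functional expansions of [3, 4]. What has to be added there is control of the signalling terms, which vanish for memoryless devices.

## 2 Preliminaries

### Single systems and chained Bell inequalities

A *system* is a conditional distribution $P(x,y|u,v)$ on finite alphabets. Alice has input $u$ and output $x\in\{0,1\}$, and Bob has input $v$ and output $y$. It is *non-signalling* if $\sum_xP$ does not depend on $u$ and $\sum_yP$ does not depend on $v$. We use the same term for unnormalised arrays.

**Definition 1** (Noisy and partially secret systems). A non-signalling system $P$ is *noisy* if all its entries are positive. We then put
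$$p=\min_{x,y,u,v}\frac{P(x,y|u,v)}{P(x|u)P(y|v)}\in(0,1],\qquad \sigma=\min_u\sqrt{P(0|u)P(1|u)} .$$
The system is *partially secret* if there are an input $u_0$ and a number $\beta<1$ such that
$$\sum_z\Big|\sum_x(-1)^xP_z(x|u_0)\Big|\le\beta$$
whenever $P=\sum_zP_z$ with non-negative, non-signalling $P_z$.

For the chained inequality [15], let $N\ge2$, $u\in\{0,2,\dots,2N-2\}$ and $v\in\{1,3,\dots,2N-1\}$. The set $G_N$ consists of the pairs with $|u-v|=1$ and the pair $(0,2N-1)$. These are the edges of a cycle of length $2N$. Put $\chi_{uv}=-1$ on $(0,2N-1)$ and $\chi_{uv}=1$ on the other edges. An *error* is the event $(-1)^{x+y}\ne\chi_{uv}$, and
$$I_N=\sum_{(u,v)\in G_N}\Pr[\text{error}\mid u,v].$$
If $I_N<1$, the system is partially secret with $\beta=I_N$ [16]. The quantum system studied in [1] has $I_N^\star=2N\sin^2(\pi/4N)<1$. It is noisy, with $p=I_N^\star/N$ and $\sigma=1/2$.

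### Non-signalling systems with memory

A *memory channel* is a stochastic matrix $M(t|s)$ on finite alphabets. One round writes $s$ and the next reads $t$. Let $\Gamma_t=\{s:M(t|s)>0\}$.

**Definition 2** (Packing number and radius). Set
$$\frac1{\alpha^*}=\min_q\max_t q(\Gamma_t),\qquad r=\min_c\max_s\sum_t|M(t|s)-c(t)|,$$
where $q$ ranges over distributions on the inputs of $M$ and $c$ over real vectors.

Taking $c=0$ shows that $r\le1$. A noiseless register with $d$ states has $\alpha^*=d$. A bit flipped with probability $\eta\le1/2$ has $r=1-2\eta$. A register of any size which is erased with probability $\eta$ has $r\le1-\eta$. In general, $\lfloor\alpha^*\rfloor$ is the number of messages that one use of $M$ can carry without error, given non-signalling assistance [11, Theorem 7].

**Definition 3** (System with memory $M$). Let $Q(x,s,y,z|u,t,v,w)$ be a conditional distribution. Here $x,s,y,u,t,v$ are strings of length $n$, and $w,z$ are Eve's input and output. Suppose that

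1. for every $i$, $\sum_{x_i,s_i}Q$ does not depend on $(u_i,t_i)$;
2. $\sum_yQ$ does not depend on $v$, and $\sum_zQ$ does not depend on $w$.

For a fixed initial value $t_1$, we call
$$R(x,y,z|u,v,w)=\sum_{s,\;t_2,\dots,t_{n+1}}Q(x,s,y,z|u,t,v,w)\prod_{i=1}^nM(t_{i+1}|s_i)\tag{1}$$
a *system with memory $M$*. The value $t_{n+1}$ is never read. The system *realises* $P^{\otimes n}$ if $\sum_zR=P^{\otimes n}$.

In other words, the rounds are isolated subsystems as in [3, 4], except that they are joined by copies of $M$. Summing (1) from the last round backwards shows that $R$ is normalised and that Alice's rounds cannot signal to the past, to Bob or to Eve.

Definition 3 treats Bob's device as a single box. We call it *memoryless* if $\sum_{y_i}Q$ is independent of $v_i$ for every $i$. We say that *both devices have memory $M$* if Bob's rounds have their own memory inputs and outputs, satisfy condition 1, and are joined as in (1).

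### Non-signalling adversaries

Alice uses public inputs $u$ and a public function $f:\{0,1\}^n\to\{0,1\}^m$, and her key is $k=f(x)$. We measure its error by the composable criterion of [3]:
$$d(f,u)=\frac12\sum_k\max_w\sum_z\big|R(k,z|u,w)-2^{-m}R(z|w)\big|.\tag{2}$$
The maximum is inside the sum because a distinguisher may read the key before measuring Eve's system. For $m=1$ its position makes no difference.

## 3 Main result

### Passing a sign through the memory

A round of Eve's device need not learn the earlier outputs. It only has to be biased in the right direction. Non-signalling correlations can supply that direction, provided it is hidden by a random sign, and the memory can then be used to remove the sign.

A *kernel* is a distribution $q(s)$ together with a function $\kappa(s,t)\in[-1,1]$ such that $\sum_sq(s)\kappa(s,t)=0$ for every $t$. Its *strength* is
$$\rho=\sum_{s,t}q(s)M(t|s)\kappa(s,t).$$
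The next lemma restates the linear programs of [11, 12] in the form we need. It is proven in Appendix A.

**Lemma 4.** *Every memory channel has a kernel of strength $r$, and $r=1$ if and only if $\alpha^*\ge2$. If $\alpha^*\ge2$, there is a kernel of strength $1$ with values in $\{1\}\cup[-\frac1{\alpha^*-1},0]$.*

For a noiseless register with $d\ge2$ states, $q$ is uniform, $\kappa(s,s)=1$, and $\kappa(s,t)=-1/(d-1)$ for $s\ne t$. We write
$$\kappa_i=\prod_{l<i}\kappa(s_l,t_{l+1}).$$

### Attacks at and above the threshold

Let $P$ be noisy. Fix Alice's inputs, and let $\mu$ be the product distribution of her outputs. Let $S\subseteq[n]$ contain each round independently with probability $p$, independently of $x$. These will be the rounds in which Alice's and Bob's outputs are uncorrelated.

A *plan* for a kernel is a family of real functions $D_i^S(x_1,\dots,x_i)$ such that $D_i^S=0$ for $i\notin S$, $\mathbb E_\mu[D_i^S\mid x_{<i}]=0$, and
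$$\Big|\sum_{i\le j}\kappa_iD_i^S\Big|\le1\qquad\text{for all }j,S,x,s,t.\tag{3}$$

**Lemma 5.** *Let $P$ be noisy and fix a kernel of strength $\rho$. Let each $w$ in a finite set specify inputs $u^w$ and a plan for those inputs. There is a system with memory $M$ which realises $P^{\otimes n}$, in which Bob's device is memoryless, and in which, for every $w$,*
$$R(x,z|u^w,w)=\tfrac12\mu(x)\big(1+(-1)^zL(x)\big),\qquad L=\mathbb E_S\sum_i\rho^{i-1}D_i^S .$$

The system is constructed in Appendix B. Condition (3) must hold even for pairs $(s_l,t_{l+1})$ which the channel never produces, and this is what separates a bit from a trit. For a bit, the $\kappa_i$ can change sign at every step. For a trit, each change of sign also halves their size.

A plan that biases only one round for each $x$ works with every kernel. To choose that round we sharpen the pivotal index of [1], measuring influence after conditioning on the value of the key.

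**Lemma 6.** *Let $E\subseteq\{0,1\}^n$ have $\pi=\mu(E)\in(0,1)$, and let $\nu=\mu(\cdot|E)$. Put*
$$\Delta_i(x_{<i})=\nu(x_i=1|x_{<i})-\mu(x_i=1),$$
*with $\Delta_i=0$ on prefixes of $\nu$-probability zero. Call $i$ pivotal for $x$ if it is the first index with*
$$|\Delta_i|\ge\delta:=\sigma\sqrt{\frac{\ln(1/\pi)}{2n}}.$$
*Then a pivotal index exists with $\nu$-probability at least $1-\sqrt\pi$.*

For constant $\pi$ this is a relative of the martingale gap theorem of Cleve and Impagliazzo [14]. The dependence on $\pi$ is what rules out a positive rate.

When $\alpha^*>2$, bounded partial sums suffice for (3), and Eve can bias many rounds at once.

**Lemma 7.** *Let $\alpha^*>2$ and use the last kernel of Lemma 4. For every $F:\{0,1\}^n\to\{\pm1\}$ there is a plan with*
$$\mathbb E_\mu[FL]\ge\frac p6\Big(1-\frac2{\alpha^*}\Big)\operatorname{Var}_\mu F .$$

Lemmas 6 and 7 are proven in Appendix C.

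### Security below the threshold

When $r<1$, Alice can make her device forget by running rounds whose outputs she ignores. Divide the rounds into consecutive *blocks* of length $\ell$, ignoring any remainder, and call the first round of each block its *leader*. We need signalling from several leaders at once to decay with the total length of their blocks.

Fix $c$ attaining $r$. For a set $J$ of blocks, let $\widetilde R$ be defined by (1) with $M(t_{i+1}|s_i)-c(t_{i+1})$ in place of $M(t_{i+1}|s_i)$ for every round $i$ in these blocks.

**Lemma 8.** *For $j\in J$, let $a_j$ be a real function of the input of the leader of $j$, whose values sum to zero. Multiply $R$ by $\prod_{j\in J}a_j$, and sum over these leaders' inputs and over all of Alice's outputs in the blocks of $J$. The result is unchanged if $R$ is replaced by $\widetilde R$. Moreover, for all $u,v$,*
$$\sum_{x,y}\max_w\sum_z|\widetilde R(x,y,z|u,v,w)|\le r^{\ell|J|}.\tag{4}$$
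*If both devices have memory $M$, then $J$ may contain blocks of either device, each with that device's inputs and outputs.*

This does not yet give secrecy. The array $\widetilde R$ involves memory contents that may never occur, and on those the device need not violate any Bell inequality. We therefore bound each signalling term twice, once using the observed statistics and once using (4), and interpolate.

**Lemma 9.** *Let $P$ be partially secret. There are $\gamma\in(0,1)$ and $C_0$, depending only on $P$, with the following property. If $r<1$, there is a block length $\ell\le C_0/(1-r)$ such that every system with memory $M$ realising $P^{\otimes n}$ satisfies*
$$\sum_z\Big|\sum_x(-1)^{\sum_{i\in T}x_i}R(x,z|u_0^n,w)\Big|\le\gamma^{|T|}$$
*for every $w$ and every set $T$ of leaders.*

Lemmas 8 and 9 are proven in Appendix D. We can now prove the threshold.

**Theorem 10.** *Let $M$ be a memory channel and $1\le m\le n$. All systems below have memory $M$ and realise $P^{\otimes n}$.*

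1. *Let $P$ be partially secret and $\alpha^*<2$. Then $r<1$, and there is a linear $f$ such that every system satisfies*
$$d(f,u_0^n)\le2^{\,m-c_0(1-r)n},$$
*where $c_0>0$ depends only on $P$.*

2. *Let $P$ be noisy. There is a system, with Bob's device memoryless, such that for all $f$ and $u$,*
$$d(f,u)\ge\frac{p\sigma}{40}\,r^{n-1}\sqrt{\frac mn}.$$
*If $\alpha^*\ge2$, the factor $r^{n-1}$ equals $1$.*

3. *Let $P$ be noisy and $\alpha^*>2$. There is a system, with Bob's device memoryless, such that for all $f$ and $u$,*
$$d(f,u)\ge\frac p{14}\Big(1-\frac2{\alpha^*}\Big).$$

In parts 2 and 3 a single system works for all $f$ and $u$. Choosing them with a public random seed therefore does not help.

*Proof.* (1) By Lemma 4, $r<1$. Take $\ell$ from Lemma 9, and apply a binary matrix $G$ with $m$ rows to the outputs of the $\lfloor n/\ell\rfloor$ leaders. Fourier inversion on $\{0,1\}^m$ and Lemma 9 give
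$$d\le\frac12\sum_{a\ne0}\gamma^{|aG|},$$
where $|aG|$ is the Hamming weight. For a uniformly random $G$, the expectation of the right side is at most
$$2^{m-1}\Big(\frac{1+\gamma}2\Big)^{\lfloor n/\ell\rfloor}\le2^m\Big(\frac{1+\gamma}2\Big)^{(1-r)n/C_0}.$$
Some $G$ does at least as well, and its choice does not depend on the system.

(2) Write $\pi_k=\mu(f=k)$. In the system of Lemma 5, $z$ is uniform, so the inner sum of (2) equals
$$\max\big\{|\pi_k-2^{-m}|,\ |\mathbb E_\mu[1_{f=k}L]|\big\}.\tag{5}$$
Use a kernel of strength $r$, and let $w$ name the triple $(f,u,k)$. If $\pi_k\ge\frac32\,2^{-m}$, then (5) is at least $\pi_k/3$ even for the zero plan.

If $0<\pi_k<\frac32\,2^{-m}$, then $\pi_k\le(3/4)^m$. Apply Lemma 6 to $E=f^{-1}(k)$ and set
$$D_i^S=1[i\in S]\;1[i\text{ is pivotal}]\;\operatorname{sgn}(\Delta_i)\,\big(x_i-\mu(x_i=1)\big).$$
Whether $i$ is pivotal depends only on $x_{<i}$, and at most one $D_i^S$ is non-zero at any $x$. Hence this is a plan, and
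$$\mathbb E_\nu L=p\sum_ir^{i-1}\,\mathbb E_\nu\big[1[i\text{ is pivotal}]\,|\Delta_i|\big]\ge p\,r^{n-1}\delta\,(1-\sqrt{\pi_k})\ge\frac{p\sigma}{20}r^{n-1}\sqrt{\frac mn}.$$
The last step uses $\sqrt{\ln(4/3)/2}\,(1-\sqrt{3/4})>1/20$. The final expression is below $1/3$, so for every $k$, (5) is at least $\pi_k$ times this expression. Summing over $k$ proves the claim.

(3) Discarding key bits cannot increase (2), so we may take $m=1$. Let $F=(-1)^f$, and let $w=(f,u)$ specify the plan of Lemma 7. By (5),
$$d\ge\tfrac12\max\{|\mathbb EF|,\,|\mathbb E[FL]|\}.$$
If $|\mathbb EF|>1/3$, this exceeds $1/6$. Otherwise $\operatorname{Var}F\ge8/9$, and $d\ge\frac{2p}{27}(1-2/\alpha^*)$. ∎

Parts 1 and 2 also describe the approach to the threshold. Let $P$ be noisy and partially secret, and let the memory be a bit flipped with probability $\eta$, where $(\ln n)/n\le\eta\le1/4$. Then the best error of a one-bit key is $e^{-\Theta(\eta n)}$.

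### Key distribution

Below the threshold we can also drop the assumption that the devices realise $P^{\otimes n}$. As usual, Alice and Bob have trusted randomness and an authenticated public channel. The secrecy error is (2), restricted to accepting runs, with all public messages given to Eve before she chooses $w$. Let $h$ be the binary entropy.

**Theorem 11.** *Let $\alpha^*(M)<2$, and let $N\ge2$ and $0<I<1$ satisfy*
$$h\Big(\frac I{2N}\Big)<\frac{1-I}{2\ln2}.$$
*There is an $n$-round protocol which either aborts or outputs $\Omega(n)$ key bits, with the following properties.*

1. *For every system in which both devices have memory $M$, the secrecy error and the probability of accepting with different keys are $2^{-\Omega(n)}$.*
2. *Independent copies of any fixed system with $I_N<I$ are accepted with probability $1-2^{-\Omega(n)}$.*

The proof is in Appendix E. The condition holds for $N=4$ and $I=1/2$. A maximally entangled state gives $I_4^\star<0.305$, and with 5% white noise it still gives $I_4<0.49$.

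### Concluding remarks and open questions

For noisy, partially secret systems, super-polynomial PA and PA at a positive rate both fail exactly when the memory can carry one bit without error, given non-signalling assistance. The size of the memory does not decide the matter. An arbitrarily large register with a small erasure probability is below the threshold. The channel of [11] which maps $s\in\{1,\dots,5\}$ to a random pair containing $s$ has $\alpha^*=5/2$ and is above it, although any two of its inputs can be confused.

One case is only partly resolved. For $\alpha^*=2$ we have shown that a one-bit key has error $\Omega(1/\sqrt n)$, but not whether this error can tend to zero. Our lower bounds also concern only hashing with public inputs, and say nothing about general interactive protocols or systems with zero probabilities. Finally, we have not optimised the rate in Theorem 11.

# Appendices

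## A Proof of Lemma 4

We can write
$$r=\min_c\max_{q,g}\sum_{s,t}g(s,t)\big(M(t|s)-c(t)\big),$$
where $q$ is a distribution and $|g(s,t)|\le q(s)$. The pairs $(q,g)$ form a polytope, so linear programming duality lets us exchange the minimum and the maximum. The minimum over $c$ is $-\infty$ unless $\sum_sg(s,t)=0$ for all $t$. An optimal pair therefore gives a kernel $\kappa=g/q$ of strength $r$, where we set $\kappa=0$ if $q(s)=0$. The same formula shows that no kernel has strength above $r$.

If $r=1$, this kernel equals $1$ wherever $q(s)M(t|s)>0$. For every $t$ we get
$$0=\sum_sq(s)\kappa(s,t)\ge q(\Gamma_t)-\big(1-q(\Gamma_t)\big),$$
and so $\alpha^*\ge2$.

Conversely, let $\alpha^*\ge2$, and choose $q$ with $q(\Gamma_t)\le1/\alpha^*$ for all $t$. Put
$$\kappa(s,t)=\begin{cases}1&s\in\Gamma_t,\\[2pt]-\dfrac{q(\Gamma_t)}{1-q(\Gamma_t)}&s\notin\Gamma_t.\end{cases}$$
This is a kernel of strength $1$ with the stated range. In particular $r=1$. ∎

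## B Formal definition of the strategy

We prove Lemma 5. Let $P'(x,y|u,v)=P(x|u)P(y|v)$. By the definition of $p$, we have $P=pP'+(1-p)P''$ for a non-signalling system $P''$. Let $P_S$ be the product system which uses $P'$ in the rounds of $S$ and $P''$ elsewhere. Then $\mathbb E_SP_S=P^{\otimes n}$.

Given $w$ and its plan, set $\bar D_i^S=1[u_{\le i}=u^w_{\le i}]\,D_i^S$ and define
$$Q(x,s,y,z|u,t,v,w)=\frac12\prod_{i=1}^nq(s_i)\cdot\mathbb E_S\Big[P_S(x,y|u,v)\Big(1+(-1)^z\sum_{j=1}^n\kappa_j\bar D_j^S\Big)\Big].$$
For each $u$, the sum over $j$ is empty or is one of the partial sums in (3). Hence $Q\ge0$.

*Eve's side.* Summing over $z$ gives $P^{\otimes n}(x,y|u,v)\prod_iq(s_i)$, whatever $w$ and $t$ are. Thus $Q$ is normalised, Eve cannot signal, and $R$ realises $P^{\otimes n}$.

*Bob's side.* The variables $y_i,v_i$ occur only in the $i$'th factor of $P_S$, which is non-signalling. Thus Bob's device is memoryless.

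*Alice's side.* Fix $S$ and $i$, and sum each term over $(x_i,s_i)$.

- A term with $j>i$ depends on $s_i$ only through $q(s_i)\kappa(s_i,t_{i+1})$, so it vanishes.
- The term $j=i$ is zero unless $i\in S$ and $u_i=u_i^w$. In that case it depends on $x_i$ only through $P(x_i|u_i^w)D_i^S$, so it also vanishes.
- The constant term and the terms with $j<i$ do not contain $t_i$. They contain $x_i,u_i$ only in the $i$'th factor of $P_S$, whose sum over $x_i$ is independent of $u_i$.

This verifies Definition 3.

Finally, under the weights $\prod_iq(s_i)M(t_{i+1}|s_i)$ in (1), the pairs $(s_i,t_{i+1})$ are independent. Therefore $\kappa_j$ averages to $\rho^{j-1}$. At $u=u^w$, Alice's marginal in every $P_S$ is $\mu$. This gives the stated formula for $R$. ∎

## C Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Let $\Lambda_i=\nu(x_i|x_{<i})/\mu(x_i)$. On $E$ we have $\prod_i\Lambda_i=1/\pi$. Also,
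$$\mathbb E_\nu[\Lambda_i\mid x_{<i}]=1+\frac{\Delta_i^2}{\mu(x_i=0)\mu(x_i=1)}\le1+\frac{\Delta_i^2}{\sigma^2}.$$
Since $\Delta_i$ depends only on $x_{<i}$, taking conditional expectations from the last round backwards gives
$$\frac{\nu(\text{no pivotal index})}{\pi}=\mathbb E_\nu\prod_i\Lambda_i\,1[|\Delta_i|<\delta]\le\Big(1+\frac{\delta^2}{\sigma^2}\Big)^n\le\pi^{-1/2}.\qquad∎$$

*Proof of Lemma 7.* Let $F_i=\mathbb E_\mu[F|x_{\le i}]-\mathbb E_\mu[F|x_{<i}]$. Then $|F_i|\le2$ and $\sum_i\mathbb EF_i^2=\operatorname{Var}F$. Let $i_*$ be the first $j$ with $|\sum_{i\le j,\,i\in S}F_i|>1$, or $\infty$ if there is none. Define
$$A_j=\sum_{i\le j}1[i\in S]\,1[i\le i_*]\,F_i .$$
Then $|A_j|\le3$. The event $i\le i_*$ is determined by $x_{<i}$ and $S\cap[i-1]$, so $A_j$ is a martingale for each $S$.

Take expectations over both $x$ and $S$. Orthogonality of martingale differences gives
$$V:=\mathbb E[FA_n]=\mathbb EA_n^2=p\,\mathbb E\sum_{i\le i_*}F_i^2=p\Big(\operatorname{Var}F-\mathbb E\sum_{i>i_*}F_i^2\Big).$$
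On the event $i_*\le n$, condition on $S$ and $x_{\le i_*}$. The last sum then has expectation equal to the conditional variance of $F$, which is at most $1$. Hence
$$\mathbb E\sum_{i>i_*}F_i^2\le\Pr[i_*\le n]\le\mathbb EA_n^2=V.$$
It follows that $V\ge\frac p{1+p}\operatorname{Var}F\ge\frac p2\operatorname{Var}F$.

Set $D_i^S=\frac13(1-2/\alpha^*)(A_i-A_{i-1})$. The kernel has strength $1$, so $\mathbb E[FL]=\frac13(1-2/\alpha^*)V$, as required.

It remains to check (3). Every $a\in\{1\}\cup[-\frac1{\alpha^*-1},0]$ satisfies
$$|1-a|\le\frac{\alpha^*}{\alpha^*-2}\,(1-|a|).$$
Summation by parts, with $\kappa_1=1$, now gives
$$\Big|\sum_{i\le j}\kappa_i(A_i-A_{i-1})\Big|\le3\Big(|\kappa_j|+\sum_{i<j}|\kappa_i-\kappa_{i+1}|\Big)\le\frac{3\alpha^*}{\alpha^*-2}\Big(|\kappa_j|+\sum_{i<j}\big(|\kappa_i|-|\kappa_{i+1}|\big)\Big)=\frac{3\alpha^*}{\alpha^*-2}.$$
This is (3). ∎

## D Proofs of Lemmas 8 and 9

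*Proof of Lemma 8.* Write $M=(M-c)+c$ in every round of the blocks of $J$, and expand (1). One term is $\widetilde R$. Every other term has the factor $c(t_{i+1})$ for some round $i$ in some block $j\in J$.

In such a term, $x_i$ and $s_i$ occur only in $Q$. Summing over them removes the dependence of $Q$ on $(u_i,t_i)$. If $i$ is not the leader, then $t_i$ now occurs only in the channel factor of round $i-1$. The sum of that factor over $t_i$ is $\sum_tc(t)$ or $1-\sum_tc(t)$, and neither depends on $s_{i-1}$. We can therefore repeat the step in round $i-1$.

On reaching the leader we find that the term does not depend on the leader's input. Summing against $a_j$ gives zero, which proves the first claim.

For (4), bound $|\widetilde R|$ by the non-negative array in which $M-c$ is replaced by $|M-c|$. Its sum over $z$ does not depend on $w$. Now sum over the rounds from last to first. The sum over $t_{i+1}$ contributes at most $r$ if round $i$ is in a block of $J$, and $1$ otherwise. After we bound it by this constant, the sum over $(x_i,s_i)$ removes $t_i$ from $Q$, and we can continue. The total is at most $r^{\ell|J|}$.

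If both devices have memory $M$, the same steps apply on Bob's side. ∎

*Proof of Lemma 9.* Fix any input $v_0$ of Bob, and let $\phi(x,y,u,v)=(-1)^x1[u=u_0,v=v_0]$. If $D$ is a real non-signalling array with $|D|\le P$, then the arrays $(P\pm D)/2$ decompose $P$ as in Definition 1. Hence $\sum\phi D\le\beta$. The dual of this linear program gives
$$\phi=B(x,y,u,v)+\tau(y,u,v)+\tau'(x,u,v),\tag{6}$$
where
$$\sum_{x,y,u,v}|B|P\le\beta,\qquad\sum_u\tau=0,\qquad\sum_v\tau'=0 .$$
Here $\tau$ and $\tau'$ are the multipliers of the two families of non-signalling equations. Put $C=1+\sum_{u,v}\max_{x,y}(|B|+|\tau|)$.

Let $E_T(z)$ be the expression inside the absolute value in the lemma. The function $B+\tau=\phi-\tau'$ does not depend on $y$, and its sum over $v$ is $(-1)^x1[u=u_0]$. Since $\sum_yR$ does not depend on $v$,
$$E_T(z)=\sum_{x,y,u_T,v_T}\ \prod_{i\in T}(B_i+\tau_i)\;R(x,y,z|u,v,w).$$
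A subscript $i$ means evaluation in round $i$, and the inputs outside $T$ are $(u_0,v_0)$. Expand this as $\sum_{J\subseteq T}E_{T,J}(z)$, where $J$ is the set of rounds in which $\tau$ is chosen.

Taking absolute values and using $\sum_zR=P^{\otimes n}$ gives
$$\sum_z|E_{T,J}(z)|\le\beta^{|T\setminus J|}C^{|J|}.$$
Next fix $y$ and $v$. The coefficient of $R$ does not involve Alice's outputs in the blocks led by $J$, and each $\tau_j$ sums to zero over $u_j$. Lemma 8 therefore lets us replace $R$ by $\widetilde R$, and (4) gives
$$\sum_z|E_{T,J}(z)|\le C^{|T|}r^{\ell|J|}.$$

Take the geometric mean of the two bounds with weights $1-\lambda$ and $\lambda$, and sum over $J$:
$$\sum_z|E_T(z)|\le\big(\beta^{1-\lambda}C^\lambda+Cr^{\lambda\ell}\big)^{|T|}.$$
Choose $\lambda\in(0,1)$ so small that $\beta^{1-\lambda}C^\lambda\le(1+2\beta)/3$, and then
$$\ell=\Big\lceil\frac{\ln(3C/(1-\beta))}{\lambda(1-r)}\Big\rceil .$$
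As $r\le e^{-(1-r)}$, we have $Cr^{\lambda\ell}\le(1-\beta)/3$. The lemma follows with $\gamma=(2+\beta)/3$. ∎

## E Proof of Theorem 11

Put $\theta=I/2N$ and $\Delta=\frac{1-I}{2\ln2}-h(\theta)>0$. Let $\xi>0$ be a sufficiently small constant. The constants in $O(\xi)$ depend only on $N$ and $I$. Put $\delta=\xi^2/\ln(1/\xi)$. By Lemma 4, $r<1$, so we can fix $\ell$ with $4Nr^{\ell\delta}\le1/e$. Set
$$b=\Big\lfloor\frac n{N\ell}\Big\rfloor,\qquad b'=(1+\xi)\xi b,\qquad\theta'=(1+2\xi)\theta,$$
$$m=\lfloor\xi b\Delta/2\rfloor,\qquad m'=\lceil(h(\theta')+\xi)b'\rceil .$$

**The protocol.**

1. Alice and Bob give independent uniform inputs to the leaders, and fixed inputs to all other rounds. Afterwards they announce the inputs. They keep the first $b$ leaders whose input pair lies in $G_N$, and abort if there are fewer.
2. They publicly put each kept round in a set $\mathcal K$, independently with probability $\xi$. The other kept rounds are tests. They announce the test outputs and abort if these contain more than $\theta b$ errors.
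3. Let $\hat x\in\{0,1\}^b$ be Alice's kept outputs, with the test positions set to zero. She announces uniformly random binary matrices $G$ and $H$, with $m$ and $m'$ rows, and the syndrome $H\hat x$. Her key is $G\hat x$.
4. Bob flips his outputs in the rounds with $\chi_{uv}=-1$. He looks for a string supported on $\mathcal K$ which has the announced syndrome and differs from his outputs on $\mathcal K$ in at most $\theta'b'$ places. He applies $G$ to it, or to the zero string if there is none.

A leader's pair lies in $G_N$ with probability $2/N$, so step 1 aborts with exponentially small probability. For independent copies of a system with $I_N<I$, errors are independent with probability $I_N/2N<\theta$. The second claim of the theorem follows from Hoeffding's inequality.

From now on, condition on the positions of the kept rounds and on all other inputs. The kept pairs are then independent and uniform in $G_N$. Let $\epsilon\in\{0,1\}^b$ be the error pattern of the kept rounds. Its distribution is arbitrary, but it is independent of $\mathcal K,G,H$.

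**Correctness.** Fix $\epsilon$. If $|\epsilon|>\theta'b$, acceptance is exponentially unlikely, because $(1-\xi)\theta'>\theta$. Otherwise, except with exponentially small probability, $|\mathcal K|\le b'$ and $\mathcal K$ contains at most $\theta'b'$ errors. In that case $\hat x$ is among the at most $2^{h(\theta')b'}$ strings which Bob considers. Another of them has the same syndrome with probability at most $2^{-\xi b'}$.

**Secrecy.** Let $o$ denote the test outputs. For $T\subseteq\mathcal K$, let $E_T(o,z|w)$ be the sum of $(-1)^{\sum_{i\in T}x_i}R$ over all unannounced outputs. Put
$$\|E_T\|=\sum_{o\text{ accepted}}\max_w\sum_z|E_T(o,z|w)|.$$
Apply Fourier inversion to the key and the syndrome together. The difference between the real and ideal systems involves only the characters $(a,a')$ with $a\ne0$. Such a character is the parity on the set $T=\mathcal K\cap\operatorname{supp}(aG+a'H)$, which is a uniformly random subset of $\mathcal K$. Hence
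$$\text{secrecy error}\le2^{m+m'}\,\mathbb E\|E_T\|,\tag{7}$$
where the expectation is over the kept pairs, $\mathcal K$ and $T$.

We use an explicit form of (6). Fix an edge $g=(u^*,v^*)$ of $G_N$. Walk around the cycle from $u^*$, assigning signs $\zeta_{uv}$ to the edges and starting with $+1$. At each vertex of Bob, make the two values of $\zeta\chi$ sum to zero. At each vertex of Alice other than $u^*$, make the two values of $\zeta$ sum to zero. The last edge receives the sign $(-1)^{2N-1}\prod\chi_{uv}=+1$, so both edges at $u^*$ have sign $+1$. On $G_N$ define
$$B=\tfrac12\zeta_{uv}\big((-1)^x-\chi_{uv}(-1)^y\big),\qquad\tau=\tfrac12\zeta_{uv}\chi_{uv}(-1)^y,$$
$$\tau'=(-1)^x\big(1[(u,v)=g]-\tfrac12\zeta_{uv}\big),$$
and let all three vanish elsewhere. Then $B+\tau+\tau'=(-1)^x1[(u,v)=g]$ and $\sum_u\tau=\sum_v\tau'=0$. On $G_N$, $|B|$ is the indicator of an error, and $|\tau|=|\tau'|=1/2$.

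Insert this identity in each round of $T$, with $g$ the pair actually used there, and expand. For $J\subseteq T$, let $E_{T,J}$ collect the $2^{|J|}$ terms in which $B$ is chosen exactly on $T\setminus J$. Taking absolute values gives
$$\|E_{T,J}\|\le(2N)^{|T|}\Pr[\text{accept, and }\epsilon_i=1\text{ for all }i\in T\setminus J],\tag{8}$$
where the pairs in $T$ are redrawn uniformly from $G_N$. Alternatively, apply Lemma 8 to each term, using Alice's block for a factor $\tau$ and Bob's block for a factor $\tau'$. This gives
$$\|E_{T,J}\|\le(2N)^{|T|}r^{\ell|J|}.\tag{9}$$

By (9), the sets with $|J|>\delta b$ contribute at most $(4Nr^{\ell\delta})^b\le e^{-b}$ in total. For the other sets, multiply (8) by $\xi^{|J|-\delta b}\ge1$ and extend the sum to all $J\subseteq T$. After averaging, all kept pairs are again independent and uniform, so
$$\mathbb E\|E_T\|\le e^{-b}+e^{\xi^2b}\;\mathbb E\Big[1_{\rm accept}\prod_{i\in T}2N(\epsilon_i+\xi)\Big].$$

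Define $\lambda>0$ by $(1-\xi)(1-e^{-\lambda})=\xi N$, so that $\lambda=\xi N+O(\xi^2)$. We have
$$1_{\rm accept}\le e^{\lambda\theta b}\prod_{i\notin\mathcal K}e^{-\lambda\epsilon_i}.$$
Fix $\epsilon$. Independently, each kept round is a test with probability $1-\xi$, lies in $\mathcal K\setminus T$ with probability $\xi/2$, and lies in $T$ with probability $\xi/2$. It therefore contributes the factor
$$(1-\xi)e^{-\lambda\epsilon_i}+\frac\xi2+\xi N(\epsilon_i+\xi)=1-\frac\xi2+N\xi^2,$$
for both values of $\epsilon_i$. Since $\lambda\theta=\xi I/2+O(\xi^2)$, we obtain
$$\mathbb E\|E_T\|\le2\exp\Big(-\xi b\Big(\frac{1-I}2-O(\xi)\Big)\Big).$$

Finally, $m'=\xi b\,(h(\theta)+O(\xi))+O(1)$. By (7), the secrecy error is at most
$$2^{-\xi b(\Delta/2-O(\xi))+O(1)},$$
which is $2^{-\Omega(n)}$ for sufficiently small $\xi$. ∎
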